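# A Direct Safety Proof for Disturbance Observer-based Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work gives a direct proof of the safety theorem of Wang and Xu for controllers that combine a disturbance observer (DOB) with a control barrier function (CBF). The original proof establishes the invariance of an auxiliary set defined through the unknown estimation error. We show that no auxiliary set is needed: the error bound that makes the controller feasible also makes it safe, by one application of Young's inequality and one integration. The setting is unchanged, with a bounded disturbance of bounded rate, a sufficiently large observer gain and the same control constraint, and safety holds as long as the solution exists. The argument requires a weaker initial condition. It also applies to higher relative degrees and to a recursive design for a class of systems with a mismatched disturbance.

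## I. Introduction

Control barrier functions (CBFs) turn a safety requirement into an affine constraint on the control input [1]. When the plant is disturbed, the constraint can be tightened against every admissible disturbance [2]. Alternatively, a disturbance observer (DOB) can supply an estimate, so that only the estimation error has to be guarded against. Wang and Xu [3] took the second route with a safety margin that does not depend on time. Their main result, [3, Theorem 1], states that this margin suffices even during the observer transient, if the state starts far enough inside the safe set.

The proofs known to us for this type of margin use a composite barrier, obtained by subtracting a Lyapunov function of the observer from the CBF. For example, in [3], [4], a CBF inequality was derived for the composite barrier; in [5], its derivative was checked on the boundary and Nagumo's theorem was applied.

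Other designs have been analyzed through a bound on the error. In [6], a time-varying bound was placed in the constraint itself; in [7], a constant margin was shown to be safe for an observer of the scalar effect of the disturbance on the CBF, by integrating a decaying error bound, an idea related to [8]; in [9], [10], a quadratic damping term was used to keep the state in an enlarged safe set.

This paper proves the theorem of [3] from the error bound alone. The observation is that the margin is large enough for every error in a fixed ball. Only the excess of the squared error over that ball can endanger safety, and its accumulated effect is at most its initial value. The individual tools are known. The error bound appears in [3] and is rederived below in one line. The damping estimate is standard [9]–[11]. The final integration follows the pattern of [7, Theorem 1], which is the closest earlier argument. Our contribution is to show that they yield the whole theorem, with its exact constants and a weaker initial condition, without a composite barrier.

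Section II fixes the setting and states the theorem to be proved; Section III contains the proof and two extensions; Section IV examines the initial condition through two examples; and Section V concludes.

## II. Preliminaries & Problem Statement

### A. Control Barrier Function

The plant is
$$\dot x=f(x)+g_1(x)u+g_2(x)d(t),\tag{1}$$
with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$ and unknown disturbance $d\in\mathbb R^q$. The safe set is $\mathcal C=\{x:h(x)\ge0\}$. The functions $f,g_1,g_2,h$ are sufficiently smooth, and $L_fh$, $L_{g_1}h$, $L_{g_2}h$ denote Lie derivatives.

Solutions are locally absolutely continuous, and relations involving time derivatives hold almost everywhere. The phrase "for all $t$" refers to the interval of existence $[0,T)$ of the solution; in [3], $T=\infty$ is implicit. We use Young's inequality in the form $2a^\top v\le\|a\|^2/c+c\|v\|^2$, where $c>0$.

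### B. Disturbance Observer

*Assumption 1:* The disturbance is differentiable, and there are constants $\omega_0,\omega_1>0$ with $\|d(t)\|\le\omega_0$ and $\|\dot d(t)\|\le\omega_1$ for $t\ge0$.

The observer used in [3], which comes from [12], is
$$\hat d=z+\alpha p(x),\qquad \dot z=-\alpha L_d(x)\,(f+g_1u+g_2\hat d),\tag{2}$$
where $\alpha>0$, $L_d=\partial p/\partial x$, and $v^\top L_d(x)g_2(x)v\ge\|v\|^2$ for all $x$ and $v$. By (1) and (2), the error $e_d=\hat d-d$ obeys
$$\dot e_d=-\alpha L_dg_2e_d-\dot d.\tag{3}$$

### C. Problem Statement

Fix $\beta,\gamma,\nu>0$ with $\alpha>(\gamma+\nu)/2$; our $\nu$ is $\nu_1$ in [3]. Define the positive constants
$$\kappa=\alpha-\frac\nu2,\qquad \mu=2\kappa-\gamma,\qquad \rho^2=\frac{\omega_1^2}{2\kappa\nu}.\tag{4}$$
For a row vector $b$, the margin of [3] is
$$M_{\gamma,\beta}(b)=\frac{\omega_1^2}{2\nu\beta}+\frac{\beta\|b\|^2}{4\alpha-2\nu-2\gamma}=\frac1{2\beta}\left(\frac{\omega_1^2}{\nu}+\frac{\beta^2\|b\|^2}{\mu}\right).\tag{5}$$
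The admissible inputs form the set $K_{DOB}(x,\hat d)=\{u:\psi_0+\psi_1u\ge0\}$, where
$$\psi_0=L_fh+L_{g_2}h\,\hat d+\gamma h-M_{\gamma,\beta}(L_{g_2}h),\qquad\psi_1=L_{g_1}h.\tag{6}$$

The problem is to prove [3, Theorem 1], which we restate.

**Problem 1:** Let Assumption 1 hold, let $h$ have input relative degree one, and let $\hat d(0)=0$. Suppose that
$$2\beta h(x(0))>\|e_d(0)\|^2\tag{7}$$
and that, for every $x$,
$$\sup_u\Big[L_fh-\|L_{g_2}h\|\chi+\gamma h-M_{\gamma,\beta}(L_{g_2}h)+L_{g_1}h\,u\Big]\ge0,\tag{8}$$
where $\chi=\omega_0+\sqrt{\omega_0^2+\rho^2}$. Show that every Lipschitz continuous controller with values in $K_{DOB}$ keeps $h(x(t))\ge0$ for all $t$.

Condition (8) serves to make $K_{DOB}$ nonempty. We prove this as well.

## III. Main Results

Section III-A solves Problem 1 and is complete by itself. Section III-B applies the same computation to two further designs of [3].

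### A. Direct Proof for Solving Problem 1

**Theorem 1:** Consider the plant (1) and the observer (2) under Assumption 1, with $\beta,\gamma,\nu>0$ and $\alpha>(\gamma+\nu)/2$.

(i) If
$$2\beta h(x(0))\ge\max\{0,\ \|e_d(0)\|^2-\rho^2\},\tag{9}$$
then every solution along which $u\in K_{DOB}(x,\hat d)$ satisfies $h(x(t))\ge0$ for all $t$.

(ii) If $\hat d(0)=0$ and (8) holds, then $K_{DOB}(x(t),\hat d(t))$ is nonempty along every solution.

*Proof:* Let $w=\|e_d\|^2-\rho^2$. By (3) and Young's inequality,
$$\dot w\le-2\alpha\|e_d\|^2+\nu\|e_d\|^2+\frac{\omega_1^2}{\nu}=-2\kappa w,\quad\text{so}\quad w(t)\le w(0)e^{-2\kappa t}.\tag{10}$$

(i) Write $b=L_{g_2}h$. Since $d=\hat d-e_d$, the constraint $u\in K_{DOB}$ reads
$$\dot h+\gamma h\ge M_{\gamma,\beta}(b)-be_d.\tag{11}$$
Young's inequality gives $2\beta be_d\le\beta^2\|b\|^2/\mu+\mu\|e_d\|^2$, so
$$2\beta(\dot h+\gamma h)\ge\frac{\omega_1^2}{\nu}-\mu\|e_d\|^2=\gamma\rho^2-\mu w.\tag{12}$$
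Insert (10), multiply by $e^{\gamma t}$ and integrate, using $2\kappa-\gamma=\mu$:
$$2\beta e^{\gamma t}h(x(t))\ge2\beta h(x(0))-(1-e^{-\mu t})\,w(0)+(e^{\gamma t}-1)\rho^2.\tag{13}$$
The right-hand side is nonnegative by (9).

(ii) Here $w(0)\le\omega_0^2$, so (10) gives $\|\hat d\|\le\|d\|+\|e_d\|\le\chi$. Hence $\psi_0+\psi_1u$ is at least the bracket in (8). That bracket is affine in $u$, hence constant or unbounded above, and so it is nonnegative for some $u$. ∎

Since (7) implies (9), Theorem 1 solves Problem 1. In particular, it applies to solutions under the quadratic program of [3], which minimizes $\|u-u_{nom}\|^2$ over $K_{DOB}$ for a nominal input $u_{nom}$.

**Remark 1:** The proof in [3] uses the observer dynamics twice. It first derives a bound equivalent to (10), which serves only for feasibility. For safety, it then introduces $\bar h=\beta h-\frac12\|e_d\|^2$ and differentiates it along the plant and the observer. The dissipation of the observer is split into a part that completes a square and a part that rebuilds $\bar h$, and the invariance of $\{\bar h\ge0\}$ is transferred back to $h$.

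In the proof above, (10) gives both conclusions, and the construction around $\bar h$ is replaced by (12) and its integral. Both proofs use Young's inequality twice, and the original is already short. The saving is the composite barrier and the joint computation that it requires.

**Remark 2:** Condition (9) admits initial states with $\bar h<0$, about which the invariance of $\{\bar h\ge0\}$ says nothing. If $\hat d(0)=0$ and $\omega_0\le\rho$, then (9) holds for every $x(0)\in\mathcal C$, including boundary points, and for every $\beta>0$.

**Remark 3:** The estimate supplied by the composite barrier is not lost. Rearranging (13) gives
$$2\beta h(x(t))\ge\big(2\beta h(x(0))-\|e_d(0)\|^2\big)e^{-\gamma t}+\rho^2+w(0)e^{-2\kappa t}.$$
By (10), the last two terms add up to at least $\|e_d(t)\|^2$, which recovers the inclusion in [3, Remark 2].

Moreover, (13) used nothing about $h$ and $b$ except (11). Thus, for any $0<\lambda<2\kappa$ and $\beta>0$, any locally absolutely continuous signal $y$, and any row vector signal $b$,
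$$\left.\begin{aligned}\dot y+\lambda y&\ge M_{\lambda,\beta}(b)-be_d\\ 2\beta y(0)&\ge\|e_d(0)\|^2\end{aligned}\right\}\ \Longrightarrow\ 2\beta y(t)\ge\|e_d(t)\|^2\ \text{ for all }t.\tag{14}$$

### B. Higher Relative Degree and Mismatched Disturbances

The two constructions in this subsection are due to [3]. Both proofs use the fact that $\dot y+\lambda y\ge0$ and $y(0)\ge0$ imply $y\ge0$, because $e^{\lambda t}y$ is nondecreasing.

First let $r\ge2$, and suppose that neither $u$ nor $d$ appears before the $r$-th derivative of $h$:
$$L_{g_1}L_f^kh\equiv0,\qquad L_{g_2}L_f^kh\equiv0,\qquad k=0,\dots,r-2.\tag{15}$$
Given $\lambda_1,\dots,\lambda_r>0$, set $s_0=h$ and $s_k=L_fs_{k-1}+\lambda_ks_{k-1}$. Let $K^r_{DOB}$ be the set $K_{DOB}$ with $(h,\gamma)$ replaced by $(s_{r-1},\lambda_r)$. For scalar $u$ and $d$, this is the constraint of [3, Theorem 2].

**Theorem 2:** Consider (1) and (2) under Assumption 1 and (15), with $\beta,\nu>0$ and $\alpha>(\lambda_r+\nu)/2$. Suppose that $s_k(x(0))\ge0$ for $k=0,\dots,r-1$ and that $2\beta s_{r-1}(x(0))\ge\|e_d(0)\|^2-\rho^2$. Then every solution along which $u\in K^r_{DOB}$ satisfies $h(x(t))\ge0$ for all $t$.

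*Proof:* Theorem 1(i) gives $s_{r-1}\ge0$. By (15), $\dot s_{k-1}+\lambda_ks_{k-1}=s_k$ for $1\le k\le r-1$. Hence $s_{r-2},\dots,s_0$ are nonnegative in turn. ∎

Next let $n\ge2$, and consider the following case of (1), with scalar $u$ and $d$ and with $h=h(x_1)$:
$$\dot x_1=f_1(x_1,x_2)+d,\quad \dot x_j=f_j(x_1,\dots,x_{j+1})\ \ (1<j<n),\quad \dot x_n=f_n(x)+g(x)u.\tag{16}$$
Take $p=x_1$ in (2), so that $\dot{\hat d}=-\alpha e_d$. Put $F=(f_1+\hat d,f_2,\dots,f_{n-1},f_n+gu)^\top$. Choose $0<\nu<2\alpha$, $\beta_1,\dots,\beta_{n-1}>0$ and $\lambda_1,\dots,\lambda_n\in(0,2\kappa)$. For $i=1,\dots,n-1$, define
$$\begin{aligned}
\mathcal Q_1&=h'\,(f_1+\hat d)+\lambda_1h-\frac{(h')^2}{2\beta_1},\qquad b_i=\frac{\partial\mathcal Q_i}{\partial x_1}+\alpha\frac{\partial\mathcal Q_i}{\partial\hat d},\\
\mathcal Q_{i+1}&=\frac{\partial\mathcal Q_i}{\partial x}F+\lambda_{i+1}\mathcal Q_i-M_{\lambda_{i+1},1/\beta_i}(b_i).
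\end{aligned}\tag{17}$$
For $i<n$, the function $\mathcal Q_i$ depends only on $x_1,\dots,x_{i+1}$ and $\hat d$, while $\mathcal Q_n$ is affine in $u$. The inequality $\mathcal Q_n\ge0$ is the constraint of [3, Theorem 3] with $\lambda_n=\gamma$, up to one correction. The formula printed there has $u$ where the chain rule requires $f_n+gu$, and the two agree when $f_n=0$ and $g=1$.

**Theorem 3:** Consider (16) under Assumption 1, with the observer and parameters just described. Suppose that $h\ge0$ and $2\mathcal Q_i\ge\beta_ie_d^2$ at $t=0$, for $i=1,\dots,n-1$. Then every solution along which $\mathcal Q_n\ge0$ satisfies $h(x_1(t))\ge0$ for all $t$.

*Proof:* By the chain rule and (17),
$$\dot{\mathcal Q}_i+\lambda_{i+1}\mathcal Q_i=\mathcal Q_{i+1}+M_{\lambda_{i+1},1/\beta_i}(b_i)-b_ie_d.$$
If $\mathcal Q_{i+1}\ge0$ along the solution, then (14) gives $2\mathcal Q_i\ge\beta_ie_d^2\ge0$. Descending from $i=n-1$, we reach $2\mathcal Q_1\ge\beta_1e_d^2$. Therefore
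$$\dot h+\lambda_1h=\mathcal Q_1+\frac{(h')^2}{2\beta_1}-h'e_d\ge\frac{(h'-\beta_1e_d)^2}{2\beta_1}\ge0,$$
and $h$ remains nonnegative. ∎

The design in [3, Theorem 4] uses a different observer and is not considered here.

## IV. Analytical Examples

The first example shows that (9) is strictly weaker than (7). The second shows that the coefficient of $\|e_d(0)\|^2$ in (9) cannot be replaced by a smaller constant valid for all parameters.

**Example 1:** Let $\dot x=u+d$, $h=p=x$, $d(t)=\cos2t$ and $\hat d(0)=0$. Choose $\omega_0=\gamma=1$ and $\omega_1=\alpha=\nu=2$. Then $|e_d(0)|=\rho=1$. Condition (7) requires $x(0)>1/(2\beta)$, whereas Theorem 1 shows that the same controllers are safe from every $x(0)\ge0$.

**Example 2:** Fix $\beta,\gamma>0$, $\alpha>\gamma/2$ and $\theta\in(0,1)$. Consider
$$\dot x_1=u+x_2d,\qquad\dot x_2=-\alpha x_2,\qquad\dot x_3=d,$$
with $h=x_1$, $p=x_3$, $d\equiv-1$ and $\hat d(0)=0$, so that $e_d(t)=e^{-\alpha t}$. Take $\omega_0=1$ and $\omega_1=\nu\in(0,2\alpha-\gamma)$. Start from $x_1(0)=\theta/(2\beta)$ and $x_2(0)=\mu/\beta$, and apply $u=-\psi_0\in K_{DOB}$.

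Since $\beta x_2=\mu e_d$ for all $t$, both (11) and (12) are equalities. Integration gives
$$2\beta e^{\gamma t}h=\theta+\frac\nu\gamma(e^{\gamma t}-1)-\frac{2\alpha-\gamma-\nu}{2\alpha-\gamma}\big(1-e^{-(2\alpha-\gamma)t}\big).$$
Fix $t$ with $1-e^{-(2\alpha-\gamma)t}>\theta$. The right-hand side is negative for all sufficiently small $\nu$. Thus the state leaves $\mathcal C$, although $2\beta h(x(0))=\theta\|e_d(0)\|^2$.

## V. Conclusion

The DOB-CBF safety theorem of Wang and Xu was proved by inserting the observer's error bound into the differential inequality for the CBF and integrating. Under the original assumptions on the disturbance and the gains, this removes the composite barrier and admits a larger set of initial states. Since the observer enters the proof of Theorem 1 only through the bound $w(t)\le w(0)e^{-2\kappa t}$, that theorem also holds for any other estimator with this bound.
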